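# Identifying Private and Shared Factors with Four Rank Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we revisit the theorem of Hayashi and Koyama (2022) that a masked linear decoder, trained with a column-sparsity penalty, recovers *private* and *shared* latent factors up to mixing inside each block. We give a short, self-contained proof. One inclusion of column spaces yields four rank inequalities, and a positive combination of them bounds the penalty from below, so all four are tight at a minimizer. The proof covers the whole range $0<\lambda<2$, allows rank-deficient factors, and assumes nothing about the invertibility of the learned decoder. We also determine exactly what invertibility the true decoder must have, and we extend the result to any number of domains.

## 1. Introduction

When data come from several sources, a basic task is to tell the variation they have in common from the variation peculiar to one of them. Think of two image collections in which objects change position, while only the first shows rotations and only the second shows changes of color. A good representation keeps position in a shared block of coordinates and puts rotation and color in two private blocks.

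Reconstruction alone does not enforce this arrangement, because a model can store position twice, once in each private block. Hayashi and Koyama (2022, Proposition 2.1) showed that sparsity removes the ambiguity in the linear case. If a private coordinate costs $1$ and a shared coordinate costs $\lambda\in(0,2)$, then the cheapest representation has the correct blocks. Their proof uses a pseudoinverse to form a $3\times3$ block transition matrix between the true and learned latents. It then compares ranks and removes the off-diagonal contributions in turn, through kernel and orthogonality arguments.

In this work, we show that the transition matrix can be dispensed with. Regard each latent coordinate as a vector indexed by the samples. The private factors of one domain then span exactly the combinations of latent coordinates that vanish on the other domain. Hence *every* exact representation of the prescribed form, sparse or not, already contains the true private factors in its private blocks. Sparsity only has to exclude surplus dimensions, and a single weighted sum does so. Appendix A contains the entire proof, which uses no result beyond elementary linear algebra.

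## 2. Method

We use the linear model of Hayashi and Koyama. Domain $k\in\{1,2\}$ supplies a data matrix $X_k\in\mathbb R^{n_k\times d}$ with one sample per row, and

$$
X=\begin{pmatrix}X_1\\X_2\end{pmatrix}=ZW,\qquad
Z=\begin{pmatrix}Z_1\\Z_2\end{pmatrix}=\begin{pmatrix}A&0&C_1\\0&B&C_2\end{pmatrix}.
\tag{1}
$$

The three block columns of $Z$ have widths $m_a,m_b,m_c$, and we call the last one $C$. The matrices $A$ and $B$ hold the private factors, $C$ holds the shared factors, and the zero blocks express the mask. A matrix of this shape is *admissible* if

$$
\operatorname{Ker}(C_1)=\operatorname{Ker}(C_2),\qquad
\operatorname{col}(A)\perp\operatorname{col}(C_1),\qquad
\operatorname{col}(B)\perp\operatorname{col}(C_2).
\tag{2}
$$

The true $Z$ is admissible, and $W$ maps the latents of the two domains invertibly to the data. That is, $W$ is one-to-one on the row space of $Z$, or equivalently

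$$
\operatorname{rank}(X)=\operatorname{rank}(Z).
\tag{3}
$$

The learner fits a representation of the same form: an admissible $\hat Z$ with the same block sizes, and a decoder $\hat W$. The least reconstruction loss is zero, since the true model attains it. We call $\hat Z$ *exact* if $X=\hat Z\hat W$ for some $\hat W$. We call it *trained* if, among exact admissible matrices, it minimizes

$$
r(\hat Z)=\|\hat A\|_{\rm nzc}+\|\hat B\|_{\rm nzc}+\lambda\|\hat C\|_{\rm nzc},
\tag{4}
$$

where $\|\cdot\|_{\rm nzc}$ counts nonzero columns. Trained matrices exist because $r$ takes finitely many values.

**Identifiability** The theorem of Hayashi and Koyama reads as follows.

**Proposition 2.1.** *Let $X=ZW$ satisfy (1)–(3), and let $0<\lambda<2$. For every trained $\hat Z$ there are invertible matrices $P_a,P_b,P_c$ such that*

$$
\hat A=AP_a,\qquad \hat B=BP_b,\qquad \hat C_1=C_1P_c,\qquad \hat C_2=C_2P_c .
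\tag{5}
$$

Where does the range of $\lambda$ come from? If $a,b,c$ are the ranks of $A,B,C$, then

$$
a+b+\lambda c=\Big(1-\frac\lambda2\Big)a+\Big(1-\frac\lambda2\Big)b+\frac\lambda2(a+c)+\frac\lambda2(b+c).
$$

We will see that no exact admissible representation can lower any of the four numbers $a$, $b$, $a+c$, $b+c$. Their coefficients are all positive precisely when $0<\lambda<2$, and then a minimizer cannot raise any of them either.

**Invertibility** The original statement expresses invertibility in words. We take it to mean (3), since the original encoder does not see the domain label and the original proof inverts both domains with one pseudoinverse. The wording could also be read as a weaker condition on each domain separately. The next result shows that nothing is lost by using (3): the conclusion is false in every additional case that the weaker reading admits.

**Proposition 2.2.** *Let $X=ZW$ satisfy (1) and (2), with $m_c\ge1$ and $0<\lambda<2$. Suppose only that $\operatorname{rank}(X_k)=\operatorname{rank}(Z_k)$ for $k=1,2$. Then every trained $\hat Z$ satisfies (5) if and only if (3) holds.*

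This is proved in Appendix B and plays no part in the proof of Proposition 2.1.

**Related Work** The model and Proposition 2.1 are due to Hayashi and Koyama (2022), and theirs is the only earlier proof that we know. We keep two of their ideas: column counts can be replaced by ranks, and the latent rank of a domain is its private rank plus the shared rank. Our additional observation is that the true private spaces lie inside the learned ones before any minimization. This replaces their block elimination. It also completes their rank comparison, where the inequality $\lambda\Delta c\ge2\Delta c$ in their equation (16), with $\Delta c=\operatorname{rank}(C)-\operatorname{rank}(\hat C)$, gives only $\Delta c\le0$ by itself.

The closest other results are the uniqueness theorems for joint and individual variation (Lock et al., 2013; Feng et al., 2018, Lemma 1; Yuan and Gaynanova, 2021) and for generalized canonical correlation analysis (Sørensen et al., 2020). In our notation, they identify the shared directions with $\operatorname{row}(X_1)\cap\operatorname{row}(X_2)$, a viewpoint that we borrow in Appendix B. They exclude overlap among the individual parts by hypothesis, whereas here the penalty must exclude it for the learner. Describing a subspace of a direct sum by its intersections with the summands and its projections onto them is the idea behind Goursat's lemma (see Bauer et al., 2011). Our four ranks are the dimensions of those four spaces, although we do not need the lemma itself.

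## 3. Examples

We illustrate the hypotheses with $m_a=m_b=m_c=1$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Overlapping Private Factors** Take $A=B=e_1$ and $C_1=C_2=e_2$, and let $W$ have rows $e_1^\top,e_1^\top,e_2^\top$. Then $X_1=X_2=I_2$, so each domain is mapped invertibly, but (3) fails. Every exact representation needs all three columns. Exchanging $e_1$ and $e_2$ throughout therefore gives a trained representation in which the private and shared factors have traded places.

**Constraints on the Learner** As in the original proof, we apply (2) to the learned factors as well as the true ones. Neither kind of condition in (2) can be dropped.

For orthogonality, take the preceding $Z$ with $W=I_3$. Adding the first column of $Z$ to the third preserves exactness, minimal cost and the kernel condition, but violates (5).

For the kernel condition, take scalars $A=1$ and $B=C_1=C_2=0$, with $W=I_3$. The choice $\hat C_1=1$, $\hat A=\hat B=\hat C_2=0$ is exact and satisfies orthogonality. It costs $\lambda$, which beats the true cost when $\lambda<1$.

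**Duplicated Shared Factors** Take scalars $A=B=0$ and $C_1=C_2=1$, with $W=I_3$. The choice $\hat A=\hat B=1$, $\hat C=0$ is exact and admissible, and it costs $2$. It is trained whenever $\lambda\ge2$, so the upper bound on $\lambda$ is sharp.

**Conclusion** Private/shared identifiability for a masked linear decoder follows from one inclusion of column spaces and one weighted sum of dimensions. Appendix C shows that the same argument handles $L$ domains for $0<\lambda<L$, giving the extension to more domains that Hayashi and Koyama anticipated. Noisy data and nonlinear decoders are outside the scope of this argument.

# A. Proof of Proposition 2.1

*Proof.* Let $\mathcal A,\mathcal B,\mathcal C\subseteq\mathbb R^{n_1+n_2}$ be the column spaces of the three block columns of $Z$, with dimensions $a,b,c$. By (2), $\operatorname{col}(Z)$ is their orthogonal sum. Since $C_1,C_2,C$ have the same kernel, they all have rank $c$, so $Z_1$ and $Z_2$ have ranks $a+c$ and $b+c$. The same holds with hats. By (3) and exactness,

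$$
\operatorname{col}(Z)=\operatorname{col}(X)\subseteq\operatorname{col}(\hat Z).
\tag{6}
$$

Thus any vector of $\mathcal A$ can be written as $(\hat Au+\hat C_1w,\ \hat Bv+\hat C_2w)$. Its second part is zero, so $\hat C_2w=0$ by orthogonality, and then $\hat C_1w=0$ by the kernel condition. Hence $\mathcal A\subseteq\hat{\mathcal A}$, and symmetrically $\mathcal B\subseteq\hat{\mathcal B}$. Restricting (6) to the rows of domain $k$ also gives $\operatorname{col}(Z_k)\subseteq\operatorname{col}(\hat Z_k)$. Therefore

$$
a\le\hat a,\qquad b\le\hat b,\qquad a+c\le\hat a+\hat c,\qquad b+c\le\hat b+\hat c .
\tag{7}
$$

Adding these with the positive weights $1-\frac\lambda2,\ 1-\frac\lambda2,\ \frac\lambda2,\ \frac\lambda2$ yields

$$
a+b+\lambda c\ \le\ \hat a+\hat b+\lambda\hat c\ \le\ r(\hat Z).
\tag{8}
$$

The cost $a+b+\lambda c$ is attainable. Keep a column basis in each block column of $Z$ and set the other columns to zero; this preserves (2) and the column space, hence exactness. As $\hat Z$ is a minimizer, equality holds in (8), and so in all of (7).

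It follows that $\hat{\mathcal A}=\mathcal A$, $\hat{\mathcal B}=\mathcal B$ and $\hat c=c$. By dimension, (6) is an equality, and taking the orthogonal complement of $\mathcal A\oplus\mathcal B$ in this space gives $\hat{\mathcal C}=\mathcal C$. Matrices of equal size with equal column spaces have the same reduced column echelon form, so they differ by an invertible right factor. This is (5). □

The comparison matrix in this proof satisfies (3), so the proof is unchanged if the learned decoder is also required to be invertible.

# B. Proof of Proposition 2.2

*Proof.* Sufficiency is Proposition 2.1. For necessity, suppose that $\operatorname{rank}(X)<\operatorname{rank}(Z)=a+b+c$. The space $R=\operatorname{row}(X_1)\cap\operatorname{row}(X_2)$ then has dimension

$$
(a+c)+(b+c)-\operatorname{rank}(X)>c .
$$

Let $W_c$ consist of the last $m_c$ rows of $W$, and put $t=\max(c,1)\le m_c$. Since $\operatorname{row}(C_1W_c)$ has dimension at most $c$, we can choose a matrix $H$ with $t$ independent rows in $R$ such that

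$$
\operatorname{row}(H)\not\subseteq\operatorname{row}(C_1W_c).
\tag{9}
$$

We build a representation whose shared decoder is $H$. Complete the rows of $H$ to a basis of $\operatorname{row}(X_k)$ by the rows of a matrix $G_k$. Then $X_k=D_kG_k+E_kH$, where $(D_k,E_k)$ has full column rank. By orthogonal projection, write $E_k=D_kK_k+F_k$ with $\operatorname{col}(F_k)\perp\operatorname{col}(D_k)$. This gives

$$
X_k=D_k(G_k+K_kH)+F_kH,\qquad \operatorname{Ker}(F_k)=\{0\}.
$$

The matrices $D_1,D_2,F_k$ have $a+c-t\le m_a$, $b+c-t\le m_b$ and $t\le m_c$ columns respectively. After padding with zero columns, they form an exact admissible $Z'$ with private factors $D_1,D_2$ and shared factors $F_1,F_2$. Its cost is

$$
r(Z')=a+b+\lambda c-(2-\lambda)(t-c)\le a+b+\lambda c .
$$

Suppose that every trained matrix satisfied (5). The minimum cost would then be at least $a+b+\lambda c$, so $Z'$ would be trained, and hence $\operatorname{col}(F_1)=\operatorname{col}(C_1)$. Projecting the columns of $X_1$ orthogonally onto this space gives $F_1H=C_1W_c$. As $F_1$ has full column rank, $\operatorname{row}(H)=\operatorname{row}(C_1W_c)$, contradicting (9). □

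Here $\operatorname{rank}(Z'_k)=\operatorname{rank}(X_k)$, so requiring the learned decoder to be invertible on each domain does not change the result. The excluded case $m_c=0$ has no shared block, and (5) is immediate there: $\operatorname{col}(A)=\operatorname{col}(X_1)\subseteq\operatorname{col}(\hat A)$, likewise for $B$, and minimality forces equality.

# C. More domains and the weighted objective

**More Domains** Let $L\ge2$, and let domain $k$ have private factor $A_k$ and shared factor $C_k$. Admissibility now means that all $C_k$ have the same kernel and that $\operatorname{col}(A_k)\perp\operatorname{col}(C_k)$ for each $k$. Assume (3), and take $r(\hat Z)=\sum_k\|\hat A_k\|_{\rm nzc}+\lambda\|\hat C\|_{\rm nzc}$ with $0<\lambda<L$. Then every trained $\hat Z$ satisfies $\hat A_k=A_kP_k$ and $\hat C=CP_c$ with invertible $P_k$ and $P_c$.

To see this, write a vector of $\mathcal A_k$ as $(\hat A_ju_j+\hat C_jw)_{j=1}^L$ using (6). It vanishes on every domain $j\ne k$, and any one of these puts $w$ in the common kernel of the $\hat C_j$. Hence $\mathcal A_k\subseteq\hat{\mathcal A}_k$, and (7) becomes $a_k\le\hat a_k$ and $a_k+c\le\hat a_k+\hat c$ for each $k$. Summing with the positive weights $1-\lambda/L$ and $\lambda/L$ gives $\sum_ka_k+\lambda c\le r(\hat Z)$. The rest of Appendix A applies without change.

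**Weighted Objective** The two losses may instead be combined as $\frac12\|X-\hat Z\hat W\|_F^2+\beta r(\hat Z)$, with $\hat Z$ admissible. For all sufficiently small $\beta>0$, any global minimizer is trained, so Proposition 2.1 applies to it.

For each of the finitely many values $s$ of $r$, let $e(s)$ be the infimum of the reconstruction term subject to $r(\hat Z)=s$. Take $\beta$ small enough that $\beta r(Z)$ is less than every positive $e(s)$. A global minimizer with $r(\hat Z)=s$ has reconstruction term exactly $e(s)$, and comparison with $(Z,W)$ gives $e(s)\le\beta r(Z)$. Thus $e(s)=0$. The minimizer is therefore exact, and it minimizes $r$ among exact admissible matrices.
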